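\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\de{{\rm d}}
\def\ve{{\varepsilon}}
\def\I{{\mathcal I}}
\DeclareMathOperator{\sgn}{sgn}

\title{On a direct proof of the limit theorems for Lasso-type estimators under small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Gregorio and Iacus derived the limit law of the $l^p$-penalized minimum distance estimator for a dynamical system with small noise. We prove this result, for all $p>0$ at once, by comparing the contrast at two points: the estimator and its expected limit. The proof needs no preliminary rate of convergence, no weak convergence of random fields and no argmin theorem, and it gives convergence in probability. The same comparison replaces epi-convergence in the study of the adaptive Lasso. The original statements require a few corrections, and we show that each is necessary.
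\end{abstract}

\medskip
{\bf Keywords:} small diffusions, minimum distance estimation, Lasso, bridge penalty, oracle properties.

\section{Introduction}

When a dynamical system is perturbed by a weak noise, the observed path $X$ stays close to the deterministic trajectory $x(\theta)$, and the parameter $\theta$ can be estimated by making the distance between the two as small as possible \citep{Kuto94}. If some coordinates of $\theta$ are expected to vanish, one adds a penalty $\lambda\sum_j|\theta_j|^p$ to the fit. In linear regression the choice $p=1$ is the Lasso of \citet{Tib96}. The limit laws for general $p$ are due to \citet{KF00}, and the adaptive version to \citet{Zou06}.

\citet{DI}, henceforth DI, carried this theory over to small diffusions. Their main result is the limit law of the estimator (Theorem 2 for $p\ge1$ and Theorem 3 for $p<1$; we refer throughout to the arXiv version). It is complemented by the oracle properties of the adaptive estimator (Theorem 4). Since $x(\theta)$ is nonlinear, the contrast need not be convex, even for $p\geq1$. DI therefore go through finite-dimensional convergence of the rescaled contrast, its tightness as a random field, stochastic boundedness of its minimizer, and the argmin theorem of \citet{KP90}. For the adaptive estimator they turn to epi-convergence in distribution \citep{Geyer94}.

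We show that all these steps can be omitted. At any random point $u$ corresponding to a consistent estimator, the rescaled contrast differs from its limit $V(u)$ by $o_P(1)(1+|u|^2)$. Away from its minimizer, $V$ exceeds its minimum by a positive multiple of $1+|u|^2$. These two facts already give the theorem. We also prove that the minimizer of $V$ is unique for $p<1$, which DI assert without proof.

Comparing an estimator with the minimizer of an approximating criterion is a classical device. In \citet{PP89} and \citet[Theorem 5.23]{vdV98} it comes after a separate proof of the rate. \citet[Lemma 2]{HP93} avoid that step when the criterion is convex. Our argument is closest to theirs, with the weight $1+|u|^2$ taking the place of convexity and of the supremum over a ball. For convex penalties see also \citet{BK19}. When the loss is exactly quadratic, \citet{SY18} prove oracle properties directly, by establishing in turn the rate, the selection and the limit law. Here the limit law comes first, from a single inequality.

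The statements of DI are not correct exactly as printed, and we prove them with the following amendments.
\begin{itemize}
\item The norm in the contrast is squared, as it is in their derivations of the limit laws, and two constants in the limit are corrected (Remarks \ref{r:square} and \ref{r:const}).
\item Identifiability is assumed for $p<1$ as well as for $p\ge1$ (Remark \ref{r:ident}).
\item For the exact recovery of zeros, and only there, we assume a local Lipschitz bound. It stands for the bound on the derivative of the contrast which their proof uses (Remark \ref{r:lip}).
\end{itemize}
The remarks show that the conclusions fail without these amendments. Remark \ref{r:square} also gives the true limit for the unsquared contrast.

Section \ref{s:model} fixes the model and the hypotheses. Section \ref{s:asym} contains the consistency and the main theorem, and Section \ref{s:adapt} deals with the adaptive estimator.

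\section{The penalized problem for small diffusions}\label{s:model}

Let $W$ be a Wiener process on $(\Omega,\mathcal F,P)$, let $\Theta\subset\mathbb R^q$ be bounded and open, and let $\theta^*\in\Theta$ be the true parameter. We observe the solution $X$ of
$$
\de X_t=S_t(\theta^*,X)\,\de t+\ve\,\de W_t,\qquad X_0=x_0,\quad 0\le t\le T,
$$
where $x_0$ is not random and
$$
S_t(\theta,X)=b(\theta,t,X_t)+\int_0^tK(\theta,t,s,X_s)\,\de s .
$$
The solution with parameter $\theta$ and $\ve=0$ is denoted by $x(\theta)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(\mu)$, where $\mu$ is a finite measure on $[0,T]$, and $|\cdot|$ for the Euclidean norm. Limits are taken as $\ve\to0$, and $\to_P$ is convergence in probability.

\begin{assumption}\label{a:lip}
The functions $b$ and $K$ are measurable. They are Lipschitz and of linear growth in the state variable, uniformly in the other variables.
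\end{assumption}

The linearized noise is the centered Gaussian process $x^{(1)}$ defined by
\begin{equation}\label{e:x1}
x^{(1)}_t=\int_0^t(Ax^{(1)})_s\,\de s+W_t,\qquad (Ay)_t=a_ty_t+\int_0^tk_{t,s}\,y_s\,\de s,
\end{equation}
where $a_t=b_x(\theta^*,t,x_t(\theta^*))$ and $k_{t,s}=K_x(\theta^*,t,s,x_s(\theta^*))$ are the derivatives in the state variable, supposed to exist. DI write Assumption \ref{a:lip} in a form suited to path-dependent coefficients. Apart from the existence of solutions, our theorems use only two consequences, common to both forms: $a$ and $k$ are bounded, and $t\mapsto x_t(\theta)$ is Lipschitz.

The next three hypotheses are Assumptions 2--4 of DI.

\begin{assumption}\label{a:noise}
The process $\xi_\ve=\ve^{-1}(X-x(\theta^*))$ satisfies $\|\xi_\ve-x^{(1)}\|\to_P0$.
\end{assumption}

\begin{assumption}\label{a:diff}
There is $\dot x\in L_2(\mu)^q$ such that, as $h\to0$,
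$$\|x(\theta^*+h)-x(\theta^*)-h^T\dot x\|=o(|h|).$$
\end{assumption}

\begin{assumption}\label{a:info}
The matrix $\I=\int_0^T\dot x_t\dot x_t^T\mu(\de t)$ has smallest eigenvalue $c>0$.
\end{assumption}

The last one is identifiability; Remark \ref{r:ident} compares it with the version of DI.

\begin{assumption}\label{a:id}
For every $\nu>0$,
$$\inf\{\|x(\theta)-x(\theta^*)\|:\ \theta\in\bar\Theta,\ |\theta-\theta^*|\ge\nu\}>0 .$$
\end{assumption}

\subsection{The estimator}

Fix $p>0$ and numbers $\lambda_\ve\ge0$, and put
\begin{equation}\label{e:Z}
Z_\ve(\theta)=\|X-x(\theta)\|^2+\lambda_\ve J(\theta),\qquad J(\theta)=\sum_{j=1}^q|\theta_j|^p .
\end{equation}
The estimator $\hat\theta^\ve$ is any measurable minimizer of $Z_\ve$ over $\bar\Theta$. As in DI, its existence is part of the setting. It need not be unique.

\section{Asymptotic behaviour of the estimator}\label{s:asym}

\subsection{Consistency}

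\begin{theorem}\label{t:cons}
Under Assumptions \ref{a:lip}, \ref{a:noise} and \ref{a:id}, if $\lambda_\ve\to0$ then $\hat\theta^\ve\to_P\theta^*$.
\end{theorem}

\begin{proof}
We have $\|X-x(\hat\theta^\ve)\|^2\le Z_\ve(\theta^*)=\ve^2\|\xi_\ve\|^2+\lambda_\ve J(\theta^*)\to_P0$. By the triangle inequality $\|x(\hat\theta^\ve)-x(\theta^*)\|\to_P0$, and Assumption \ref{a:id} applies.
\end{proof}

\subsection{The limit distribution}

Define the centered Gaussian vector $\zeta$ and the random quadratic $Q$ by
$$
\zeta=\int_0^Tx_t^{(1)}\dot x_t\,\mu(\de t),\qquad Q(u)=u^T\I u-2u^T\zeta .
$$
Let $V=Q+R$, where, with $\sgn0=0$,
$$
R(u)=\lambda_0\sum_{j=1}^q
\begin{cases}
p\,u_j\sgn(\theta_j^*)\,|\theta_j^*|^{p-1},&p>1,\\[2pt]
u_j\sgn(\theta_j^*)+|u_j|\,{\bf 1}_{\{\theta_j^*=0\}},&p=1,\\[2pt]
|u_j|^p\,{\bf 1}_{\{\theta_j^*=0\}},&p<1,
\end{cases}
$$
and $\lambda_0\ge0$. The function $V$ is continuous and $\liminf_{|u|\to\infty}V(u)/|u|^2\ge c$, so it attains its minimum. The minimizer $u^*$ is almost surely unique, by strict convexity if $p\ge1$ and by Lemma \ref{l:unique} below if $p<1$.

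\begin{theorem}\label{t:main}
Let Assumptions \ref{a:lip}--\ref{a:id} hold. Suppose that $\lambda_\ve/\ve\to\lambda_0$ if $p\ge1$, and that $\lambda_\ve/\ve^{2-p}\to\lambda_0$ if $0<p<1$. Then
$$
\hat u:=\ve^{-1}(\hat\theta^\ve-\theta^*)\longrightarrow u^*=\arg\min_uV(u)
$$
in probability, and hence in distribution.
\end{theorem}

\begin{proof}
Let $u=u_\ve$ be any random vectors with $\ve u\to_P0$. We work on the event $\theta^*+\ve u\in\Theta$, whose probability tends to one. By Assumption \ref{a:diff},
$$
\ve^{-1}\bigl(X-x(\theta^*+\ve u)\bigr)=\xi_\ve-u^T\dot x-\rho,\qquad\|\rho\|=o_P(1)\,|u| .
$$
Expanding the square and using Assumption \ref{a:noise}, we get
\begin{equation}\label{e:loss}
\ve^{-2}\|X-x(\theta^*+\ve u)\|^2=\|\xi_\ve\|^2+Q(u)+o_P(1)(1+|u|^2).
\end{equation}
For the penalty we have
\begin{equation}\label{e:pen}
\ve^{-2}\lambda_\ve\{J(\theta^*+\ve u)-J(\theta^*)\}=R(u)+o_P(1)(1+|u|).
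\end{equation}
Indeed, a coordinate with $\theta_j^*\ne0$ contributes
$$(\lambda_\ve/\ve)\,u_j\{p\sgn(\theta_j^*)|\theta_j^*|^{p-1}+o_P(1)\},$$
and $\lambda_\ve/\ve\to0$ if $p<1$. A coordinate with $\theta_j^*=0$ contributes $\lambda_\ve\ve^{p-2}|u_j|^p$. This is $(\lambda_0+o(1))|u_j|^p$ if $p\le1$, and it is $(\lambda_\ve/\ve)|\ve u_j|^{p-1}|u_j|=o_P(1)|u_j|$ if $p>1$.

Both expansions hold at $u=u^*$ and, by Theorem \ref{t:cons}, at $u=\hat u$. Since $u^*$ does not depend on $\ve$, the inequality $Z_\ve(\hat\theta^\ve)\le Z_\ve(\theta^*+\ve u^*)$ becomes
\begin{equation}\label{e:key}
0\le\frac{V(\hat u)-V(u^*)}{1+|\hat u|^2}\le o_P(1).
\end{equation}
Fix $\nu>0$. On the closed set $\{|u-u^*|\ge\nu\}$ the function $(V(u)-V(u^*))/(1+|u|^2)$ is continuous and positive, and its lower limit at infinity is at least $c$. Its infimum $m_\nu$ on this set is therefore an almost surely positive random variable, which does not depend on $\ve$. By \eqref{e:key},
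\[
P(|\hat u-u^*|\ge\nu)\le P\bigl(m_\nu\le o_P(1)\bigr)\longrightarrow0 .\qedhere
\]
\end{proof}

For $p\ge1$ the proof is complete. For $p<1$ it remains to check that the limit is well defined. We use the fact that a finite convex function on $\mathbb R^q$ is differentiable Lebesgue-almost everywhere \citep[Theorem 25.5]{Rock70}. Deducing uniqueness of a minimizer from it is a standard argument of convex analysis; see \citet{Cox20} for a general approach to almost sure uniqueness.

\begin{lemma}\label{l:unique}
Under Assumptions \ref{a:lip}, \ref{a:diff} and \ref{a:info}, $V$ has almost surely only one minimizer.
\end{lemma}

\begin{proof}
The function $\varphi(z)=\max_u\{2u^Tz-u^T\I u-R(u)\}$ is finite and convex. If $u$ minimizes $V$, then $\varphi(z)\ge\varphi(\zeta)+2u^T(z-\zeta)$ for all $z$. Thus $u=\frac12\nabla\varphi(\zeta)$ whenever $\varphi$ is differentiable at $\zeta$. It suffices to show that the Gaussian vector $\zeta$ has a density, that is, that $v^T\zeta$ is not almost surely zero for any $v\ne0$.

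Put $f=x(\theta^*+hv)-x(\theta^*)$. For small $h>0$ we have $\langle f,v^T\dot x\rangle=h\,v^T\I v+o(h)>0$. The function $f$ is Lipschitz with $f_0=0$, and $g=f'-Af$ is bounded. Let $N=\int_0^Tg_t\,\de W_t$. Multiplying \eqref{e:x1} by $N$ and taking expectations, we see that $y_t=E[Nx^{(1)}_t]$ solves $y_t=\int_0^t(Ay+g)_s\,\de s$. So does $f$, and Gronwall's inequality gives $y=f$. Hence $E[N\,v^T\zeta]=\langle f,v^T\dot x\rangle>0$.
\end{proof}

The following remarks compare Theorem \ref{t:main} with the statements of DI. They are not used in the proofs.

\begin{remark}\label{r:square}
DI define the estimator through $\|X-x(\theta)\|+\lambda_\ve J(\theta)$, but derive its limit law from \eqref{e:Z}. The square matters. Under the hypotheses of Theorem \ref{t:main}, a minimizer $\theta^*+\ve\check u$ of the unsquared contrast satisfies $\check u\to_Pu^\circ:=\I^{-1}\zeta$ for every $\lambda_0$, so that the penalty disappears from the limit.

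Indeed, consistency follows as in Theorem \ref{t:cons}. With $D(u)=\ve^{-1}\|X-x(\theta^*+\ve u)\|$, minimality and \eqref{e:pen} give $D(\check u)-D(u^\circ)\le O_P(\ve)(1+|\check u|)$. Multiply by $D(\check u)+D(u^\circ)=O_P(1)(1+|\check u|)$ and use \eqref{e:loss}. The result is \eqref{e:key} with $Q,\check u,u^\circ$ in place of $V,\hat u,u^*$, and we conclude as before.
\end{remark}

\begin{remark}\label{r:const}
In DI the linear term of $R$ lacks the factor $p$ when $p>1$, and has an extra factor $|\theta_j^*|$ when $p=1$. Take $X_t=\theta^*t+\ve W_t$ with $\theta^*\ne0$, $T=1$ and $\mu=\delta_1$. With probability tending to one, $\hat\theta^\ve=X_1-\frac12\lambda_\ve\sgn\theta^*$ for $p=1$, and $\hat\theta^\ve=X_1/(1+\lambda_\ve)$ for $p=2$. The limits of $\hat u$ are $W_1-\frac12\lambda_0\sgn\theta^*$ and $W_1-\lambda_0\theta^*$, in agreement with Theorem \ref{t:main}. The printed formulas give $W_1-\frac12\lambda_0\theta^*$ in both cases.
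\end{remark}

\begin{remark}\label{r:ident}
Let $G(\theta)=\|x(\theta)-x(\theta^*)\|+\lambda_\ve J(\theta)$. DI require, for all $\nu>0$, that the infimum $g_\nu$ of $G$ outside the $\nu$-neighbourhood of $\theta^*$ exceed its infimum $h_\nu$ inside. Their proof of consistency uses this at every $\theta^*\in\Theta$, and also invokes the inequality of Assumption \ref{a:id} explicitly.

In fact their condition implies ours, $x(\cdot)$ being extended to $\partial\Theta$ by continuity. Fix $\ve$. Letting $\nu\to0$ shows that $\theta^*$ minimizes $G$, that is, $\lambda_\ve(J(\theta^*)-J(\theta))\le\|x(\theta)-x(\theta^*)\|$. Exchanging the two points gives the same bound for $\lambda_\ve(J(\theta)-J(\theta^*))$. Hence, outside the $\nu$-neighbourhood,
$$2\|x(\theta)-x(\theta^*)\|\ge G(\theta)-G(\theta^*)\ge g_\nu-h_\nu>0 .$$

Theorem 3 of DI ($p<1$) lists no identifiability condition, but one is needed. Take the drift $\theta(\theta-1)$ on $\Theta=(-2,2)$, with $\theta^*=1$, $T=1$, $\mu=\delta_1$ and $\lambda_\ve=\ve^{2-p}$. Assumptions \ref{a:lip}--\ref{a:info} hold, and yet $|\hat\theta^\ve|^p\le Z_\ve(0)/\lambda_\ve=\ve^pW_1^2\to0$.
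\end{remark}

\section{The adaptive estimator}\label{s:adapt}

Order the coordinates so that $\theta_j^*\neq0$ exactly for $j\le q_0$, and write $\pi u=(u_1,\dots,u_{q_0},0,\dots,0)^T$. Given finite weights $\lambda_{\ve,j}\ge0$, possibly random, let $\tilde\theta^\ve$ be a measurable minimizer, over $\Theta$ or $\bar\Theta$, of
$$
\tilde Z_\ve(\theta)=\|X-x(\theta)\|^2+\sum_{j=1}^q\lambda_{\ve,j}|\theta_j| .
$$
The condition on the weights is that of DI.

\begin{assumption}\label{a:w}
With $\gamma_\ve=\max_{j\le q_0}\lambda_{\ve,j}$ and $\kappa_\ve=\min_{j>q_0}\lambda_{\ve,j}$, we have $\gamma_\ve/\ve\to_P0$ and $\kappa_\ve/\ve\to_P\infty$.
\end{assumption}

If $q_0=0$ or $q_0=q$, the condition and the terms that refer to an empty set of indices are omitted. The exact recovery of zeros needs one more hypothesis. It holds, for instance, if $\theta\mapsto x(\theta)\in L_2(\mu)$ has a bounded derivative near $\theta^*$.

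\begin{assumption}\label{a:L}
There is a constant $L$ such that $\|x(\theta)-x(\pi\theta)\|\le L|\theta-\pi\theta|$ for all $\theta$ near $\theta^*$.
\end{assumption}

Let $\I_{11}$ be the upper left $q_0\times q_0$ block of $\I$. Let $\eta=(\zeta_1,\dots,\zeta_{q_0})^T$, and let $\sigma_1^2$ be its covariance matrix.

\begin{theorem}[Oracle properties]\label{t:oracle}
Let Assumptions \ref{a:lip}--\ref{a:w} hold.
\begin{enumerate}
\item[(i)] We have
$$\tilde u:=\ve^{-1}(\tilde\theta^\ve-\theta^*)\to_P u^\dagger:=\begin{pmatrix}\I_{11}^{-1}\eta\\0\end{pmatrix},\qquad
\I_{11}^{-1}\eta\sim N_{q_0}\bigl(0,\I_{11}^{-1}\sigma_1^2\,\I_{11}^{-1}\bigr).$$
\item[(ii)] If Assumption \ref{a:L} also holds, then $P\bigl(\{j:\tilde\theta_j^\ve\ne0\}=\{1,\dots,q_0\}\bigr)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The penalty at $\theta^*$ is at most $\gamma_\ve\sum_j|\theta_j^*|\to_P0$, so $\tilde\theta^\ve\to_P\theta^*$ by the proof of Theorem \ref{t:cons}. Now use $\tilde Z_\ve(\tilde\theta^\ve)\le\tilde Z_\ve(\theta^*+\ve u^\dagger)$. The penalties on the first $q_0$ coordinates differ by at most $\ve\gamma_\ve\sum_j|\tilde u_j-u_j^\dagger|$, so \eqref{e:loss} gives
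$$
Q(\tilde u)-Q(u^\dagger)+\frac{\kappa_\ve}{\ve}\,|\tilde u-\pi\tilde u|\le o_P(1)(1+|\tilde u|^2).
$$
The gradient $w=2(\I u^\dagger-\zeta)$ of $Q$ at $u^\dagger$ satisfies $\pi w=0$. Therefore
$$
Q(\tilde u)-Q(u^\dagger)\ge c\,|\tilde u-u^\dagger|^2-|w|\,|\tilde u-\pi\tilde u| .
$$
With probability tending to one $\kappa_\ve/\ve\ge|w|$, and then $c\,|\tilde u-u^\dagger|^2\le o_P(1)(1+|\tilde u-u^\dagger|^2)$. This proves (i).

(ii) The first $q_0$ coordinates are nonzero with probability tending to one, by consistency. For the others we compare $\tilde\theta^\ve$ with $\pi\tilde\theta^\ve$, as in \citet[Section 5]{Rad08}. By (i) and \eqref{e:loss}, both $d=|\tilde\theta^\ve-\pi\tilde\theta^\ve|$ and $r=\|X-x(\tilde\theta^\ve)\|$ are $O_P(\ve)$. With probability tending to one, $\tilde Z_\ve(\tilde\theta^\ve)\le\tilde Z_\ve(\pi\tilde\theta^\ve)$ and Assumption \ref{a:L} yield
$$
\kappa_\ve\,d\le(r+Ld)^2-r^2=d\cdot O_P(\ve).
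$$
Since $\kappa_\ve/\ve\to_P\infty$, it follows that $P(d=0)\to1$.
\end{proof}

\begin{remark}\label{r:lip}
DI obtain (ii) by taking the derivative of the loss at $\tilde\theta^\ve$ to be $O_P(\ve)$. Neither this bound nor (ii) follows from Assumptions \ref{a:lip}--\ref{a:w}, even when $x(\cdot)$ is differentiable everywhere.

Take $T=3$, $\mu=\delta_1+\delta_2+\delta_3$, $\Theta=(-2,2)^2$ and $\theta^*=(1,0)^T$, and put $h=\theta_1-1$. Let $x(\theta)$ interpolate linearly the values
$$0,\qquad h,\qquad\theta_2,\qquad h^2\sin(\theta_2/h^4)$$
at $t=0,1,2,3$, the last value being $0$ if $h=0$. Let the drift be its time derivative, so that $X=\ve W$. With $\lambda_{\ve,1}=\ve^2$ and $\lambda_{\ve,2}=\sqrt\ve$, Assumptions \ref{a:lip}--\ref{a:w} hold, and by (i) $\tilde h=\tilde\theta_1^\ve-1$ satisfies $\tilde h/\ve\to_PW_1\ne0$. If $\tilde\theta_2^\ve=0$ and $\tilde h\ne0$, optimality in $\theta_2$ requires
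$$2\ve\,|W_2+W_3/\tilde h^2|\le\sqrt\ve .$$
The left side tends to infinity in probability, so $P(\tilde\theta_2^\ve=0)\to0$.

The square in $\tilde Z_\ve$ is needed too. With $\mu=\delta_1+\delta_2$ the same example satisfies Assumption \ref{a:L}. For small $\ve$ the penalty has Lipschitz constant less than one. Hence, with probability tending to one, the unsquared contrast is minimized by the exact fit, whose second coordinate is $\ve W_2\ne0$.
\end{remark}

Since the weights may be random, Theorem \ref{t:oracle} covers data-driven choices of the kind proposed by \citet{Zou06}. Let $\bar\theta^\ve=\theta^*+O_P(\ve)$; by Theorem \ref{t:main}, the unpenalized estimator has this property. For $\delta>0$ put $\lambda_{\ve,j}=\lambda_\ve(|\bar\theta_j^\ve|+\ve)^{-\delta}$. Then Assumption \ref{a:w} holds as soon as $\lambda_\ve/\ve\to0$ and $\lambda_\ve/\ve^{1+\delta}\to\infty$.

\end{document}
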